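# A Short Proof of the Bin–Bernard–Marconi Theorem on Approximate Nonlinear Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bin, Bernard and Marconi designed a hybrid adaptive regulator for multivariable normal forms whose zero dynamics are input-to-state stable and whose input gain is known up to a relative error below one. Their main theorem concerns large observer gains and compact sets of plant and observer initial states. It asserts boundedness, practical regulation and, under a requirement on the identifier, an asymptotic error bounded by a multiple of the optimal prediction error. We derive all three claims from one estimate on one error system. The proof needs no implicit function, no argument that the control leaves saturation, and no induction over jumps. For the third claim we make explicit two points on which the original proof also relies: the observer's consistency term obeys a Lipschitz bound, and the identifier's reference trajectory is a true steady state. Examples show that the claim fails if either is dropped.

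## I. Introduction

This paper is about output regulation for the plant

$$
\dot z=f(w,z,x),\qquad \dot x=Ax+B\big(q(w,z,x)+b(w,z,x)u\big),\qquad y=x_1. \tag{1}
$$

Here $z\in\mathbb R^{n_z}$, $x=\operatorname{col}(x_1,\dots,x_r)\in\mathbb R^{n_x}$ and $x_i,u,y\in\mathbb R^{n_y}$. The pair $(A,B)$ is a chain of integrators, so that $Ax+Bv=\operatorname{col}(x_2,\dots,x_r,v)$. The unmeasured signal $w$ evolves in a compact invariant set $\mathrm W$ of the exosystem

$$
\dot w=s(w), \tag{2}
$$

with $s$ continuous. A regulator that measures only $y$ must keep the state bounded and make $y$ asymptotically small.

Exact regulation calls for an internal model of the steady-state input [2]. Nonlinear internal models exist under weak hypotheses [3], but they are hard to compute. Extended high-gain observers avoid this computation and achieve practical regulation [4], [5]. The two devices were combined in [6]. Bin, Bernard and Marconi [1] then let a discrete-time identifier tune the internal model online. Their Theorem 1 shows that practical regulation survives whatever the identifier does, and that a suitable identifier brings the error down to the order of the prediction error of its best model. Related schemes appear in [7], [8]. We know of no other proof of that theorem.

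We give a shorter proof, for the same regulator and with the same conclusions. Section II lists the assumptions and compares the argument with earlier ones. Sections III and IV recall the regulator and the theorem. Section V has two examples that clarify the statement. The proof is in Section VI, with two elementary lemmas proved in the Appendix.

*Notation.* On $\mathbb R^n$, $|\cdot|$ is the Euclidean norm, and matrices carry the induced norm. The distance to a set $\mathcal A$ is $|\cdot|_{\mathcal A}$. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. Hybrid solutions are understood as in [9] and are taken maximal. They are indexed by the time $t$ and the jump count $j$, and $t_j$ is the time of the $j$-th jump. We omit $j$ for signals that do not jump, and $t$ for signals that are constant during flows. A dot denotes differentiation along flows. For a signal $v$, we write $|v|_t$ or $|v|_j$ for the supremum of $|v|$ up to $t$ or $j$, and

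$$
\|v\|:=\limsup_{t+j\to\infty}|v(t,j)|.
$$

Finally, $p:=(w,z,x)$ always ranges in $\mathcal P:=\mathrm W\times\mathbb R^{n_z}\times\mathbb R^{n_x}$.

## II. The Framework

### A. Standing Assumptions

The hypotheses on the plant are those of [1].

**A1)** *The maps $q$ and $b$ are $\mathcal C^1$, and $f$, $q'$, $b'$ are locally Lipschitz.*

**A2)** *Some $\mathcal C^1$ map $\pi$ solves $\pi'(w)s(w)=f(w,\pi(w),0)$ near $\mathrm W$. Let $\mathcal A:=\{(w,\pi(w)):w\in\mathrm W\}$. For some $\beta_0\in\mathcal{KL}$ and locally Lipschitz $\rho_0\in\mathcal K$, the $(w,z)$-subsystem with input $x$ and $w(0)\in\mathrm W$ obeys*

$$
|(w(t),z(t))|_{\mathcal A}\le\max\big\{\beta_0(|(w(0),z(0))|_{\mathcal A},t),\ \rho_0(|x|_t)\big\}. \tag{3}
$$

**A3)** *For some known invertible matrix $\mathbf b$ and some $\mu\in(0,1)$, the bound $|(b(p)-\mathbf b)\mathbf b^{-1}|\le1-\mu$ holds on $\mathcal P$.*

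By A3, $b$ is invertible on an open set containing $\mathcal P$.

### B. Previous Approaches

The extended observer has a state $\hat\sigma$ that compensates for the unknown part of (1). In [1], $\hat\sigma$ is compared with a perturbation that depends on the saturated control, and hence on $\hat\sigma$ itself. The analysis of [10] does likewise. This choice leads to an implicit equation, which must be solved globally and then differentiated. The proof in [1] goes on to compute the solution near zero error and to show that the saturation becomes inactive. For its third claim, it shifts the error by the prediction error and derives the error dynamics again. The shifted variable jumps, so an induction over the flow intervals is needed.

Several ideas used below come from earlier work.

- The high-gain scaling, the unit gain of a filter with real poles, and the handling of peaking by a bounded control are as in [4].
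- Centering the fast variables at their explicit quasi-steady state, and bounding the increment of the saturation, is a technique from the disturbance-observer literature. See [11] and [12, Lemmas 2 and 3], where it is combined with the circle criterion for a different controller.
- Weighted sums of squares are standard Lyapunov functions for loops of first-order blocks [13].
- Shifting the observer error by the prediction error is an idea of [1].

### C. Contribution of the Paper

Three choices shorten the proof.

First, we compare $\hat\sigma$ with the value at which the regulator would produce the ideal control. This value is an explicit function of $p$. The error equation follows by substitution and holds whether or not the control saturates.

Second, we factor the observer polynomial and obtain a Lyapunov function whose derivative telescopes. No frequency-domain criterion or small-gain theorem is invoked.

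Third, on each flow interval we subtract from the prediction error its chord. The remainder vanishes at the jump times, so shifting by it creates no jumps. It plays the role of the bounded primitive in averaging theory [14, Ch. 10]. The estimate that proves the first two claims then also proves the third.

We use none of the lemmas of [1], nor the existence theorem for internal models in [3].

## III. The Regulator

The regulator of [1] is

$$
\begin{aligned}
&\left\{\begin{aligned}
\dot\varsigma&=1,\qquad \dot\eta=F\eta+Gu,\\
\dot{\hat x}&=A\hat x+B(\hat\sigma+\mathbf bu)+\operatorname{col}(\ell H_1,\dots,\ell^rH_r)(y-\hat x_1),\\
\dot{\hat\sigma}&=-\mathbf b\,\psi(\theta,\eta,u)+\ell^{r+1}H_{r+1}(y-\hat x_1),
\end{aligned}\right. &&\varsigma\in[0,\overline{\mathrm T}],\\
&\quad\ \varsigma^+=0,\qquad \xi^+=\varphi(\xi,\eta,u),\qquad\theta^+=\vartheta(\xi), &&\varsigma\in[\underline{\mathrm T},\overline{\mathrm T}],
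\end{aligned}\tag{4}
$$

$$
u=\mathbf b^{-1}\operatorname{sat}\big(\kappa(\hat x)-\hat\sigma\big). \tag{5}
$$

The states $\xi$ and $\theta$ lie in finite-dimensional normed spaces $\Xi$ and $\Theta$, and are constant during flows. Only $\varsigma$, $\xi$ and $\theta$ change at jumps. The design refers to given compact sets $\mathrm Z_0$ and $\mathrm X_0$ of initial values of $z$ and $x$.

### A. The Clock Subsystem

The bounds $0<\underline{\mathrm T}\le\overline{\mathrm T}$ are arbitrary. They enforce $\underline{\mathrm T}\le t_{j+1}-t_j\le\overline{\mathrm T}$ for $j\ge1$. Along a complete solution, $t\to\infty$ is therefore equivalent to $j\to\infty$.

### B. The Stabilizing Action

The map $\kappa$ is $\mathcal C^1$ and is chosen so that the solutions of

$$
\dot x=Ax+B\kappa(x)+B\delta \tag{6}
$$

obey

$$
|x(t)|\le\max\{\beta_x(|x(0)|,t),\ \rho_x(|\delta|_t)\}, \tag{7}
$$

with $\beta_x\in\mathcal{KL}$ and $\rho_x\in\mathcal K$ locally Lipschitz. In particular, $\kappa(0)=0$.

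Let $\mathcal B:=\mathcal A\times\{0\}$. Take $\varrho_0>0$ with $|p|_{\mathcal B}\le\varrho_0$ on $\mathrm W\times\mathrm Z_0\times\mathrm X_0$, and fix $\varrho_1>\varrho_0$ and $\bar\delta>0$. Let $\Omega_0\subset\mathcal P$ be a compact set containing all trajectories of the cascade of (6) and the $(w,z)$-subsystem with $|p(0)|_{\mathcal B}\le\varrho_1$ and $|\delta|\le\bar\delta$. Such a set exists by (3) and (7).

The ideal control, which turns the $x$-equation of (1) into (6) with $\delta=0$, is

$$
\bar u(p):=b(p)^{-1}\big(\kappa(x)-q(p)\big). \tag{8}
$$

Fix $\mathrm M>\max_{\Omega_0}|\mathbf b\bar u|$. The map $\operatorname{sat}$ is bounded and $\mathcal C^1$, with

$$
|\operatorname{sat}'|\le1,\qquad \operatorname{sat}(v)=v\quad\text{for }|v|\le\mathrm M. \tag{9}
$$

### C. The Internal Model Unit

Put $p^\star:=(w,\pi(w),0)$ and $u^\star(w):=\bar u(p^\star)=-b(p^\star)^{-1}q(p^\star)$. The matrix $F$ is Hurwitz, and $\tau$ denotes the steady state of $\eta$ under the input $u^\star$. That is, $\tau$ is continuous on $\mathrm W$ and

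$$
\tfrac{d}{dt}\tau(w)=F\tau(w)+Gu^\star(w) \tag{10}
$$

along (2). In terms of the flow $\phi_t$ of (2) on $\mathrm W$, it is given by $\tau(w)=\int_{-\infty}^0\mathrm e^{-Ft}Gu^\star(\phi_t(w))\,dt$. Only continuity and (10) are used. The further conditions that [1] places on $(F,G)$ are not needed.

### D. The Identifier

The identifier selects a model $\hat\gamma(\theta,\cdot)$ that predicts $u^\star(w)$ from $\tau(w)$. Its prediction error is

$$
\varepsilon(\theta,w):=u^\star(w)-\hat\gamma(\theta,\tau(w)).
$$

The clock and the exosystem together form the *core process*. Along each of its solutions $(\varsigma,w)$, a cost $\mathcal J_{(\varsigma,w)}(j,\theta)$ rates $\theta$ by its prediction errors at the first $j$ jumps, possibly with a regularization term. The form of $\mathcal J$ is immaterial here. Fed with ideal data corrupted by $d=(d_{\rm in},d_{\rm out})$, the identifier reads

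$$
\xi^+=\varphi\big(\xi,\tau(w)+d_{\rm in},u^\star(w)+d_{\rm out}\big),\qquad\theta^+=\vartheta(\xi). \tag{11}
$$

**Definition 1.** The *identifier requirement* relative to $\mathcal J$ holds if there are $\beta_\xi\in\mathcal{KL}$, locally Lipschitz $\rho_\xi,\rho_\theta\in\mathcal K$ and a compact set $\Xi^\star\subset\Xi$ as follows. To each solution $(\varsigma,w)$ of the core process there correspond an index $j^\star$ and a solution $(\xi^\star,\theta^\star)$ of (11) with $d=0$, called the *steady state*, such that:

1. **Optimality:** for $j\ge j^\star$, $\xi^\star(j)\in\Xi^\star$ and $\theta^\star(j)$ minimizes $\mathcal J_{(\varsigma,w)}(j,\cdot)$.
2. **Stability:** every solution of (11) along $(\varsigma,w)$ obeys
$$|\xi(j)-\xi^\star(j)|\le\max\{\beta_\xi(|\xi(0)-\xi^\star(0)|,j),\ \rho_\xi(|d|_j)\}.$$
3. **Regularity:** $|\vartheta(\xi)-\vartheta(\xi')|\le\rho_\theta(|\xi-\xi'|)$ for $\xi\in\Xi$ and $\xi'\in\Xi^\star$. Moreover, $\hat\gamma$ is $\mathcal C^1$ in $\eta$, with $\partial\hat\gamma/\partial\eta$ locally Lipschitz.

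The optimal prediction error is $\varepsilon^\star(t,j):=\varepsilon(\theta^\star(j),w(t))$.

### E. The Extended Observer

The gains are $H_i=\operatorname{diag}(h_i^1,\dots,h_i^{n_y})$, and each polynomial $\lambda^{r+1}+h_1^k\lambda^r+\dots+h_{r+1}^k$ has only real negative roots. The *consistency term* $\psi$ is continuous and bounded. Nothing more is asked of it in the first two claims of the theorem.

For the third claim, consider the compact set

$$
\mathcal S^\star:=\{(\vartheta(\xi),\tau(w),u^\star(w)):\xi\in\Xi^\star,\ w\in\mathrm W\}.
$$

The conditions on $\psi$ are, for some $L_\psi>0$,

$$
\psi(\theta,\eta,u)=\frac{\partial\hat\gamma}{\partial\eta}(\theta,\eta)(F\eta+Gu)\quad\text{on }\mathcal S^\star, \tag{12a}
$$

$$
|\psi(v)-\psi(v^\star)|\le L_\psi|v-v^\star|\quad\text{for all }v\text{ and all }v^\star\in\mathcal S^\star. \tag{12b}
$$

The construction suggested in [1] saturates the right-hand side of (12a). It yields a bounded, locally Lipschitz map, and so meets both conditions.

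## IV. Main Result

Let $\mathbf x:=(\varsigma,w,z,x,\eta,\hat x,\hat\sigma,\xi,\theta)$ be the state of the closed loop (1), (2), (4), (5), with $\varsigma\in[0,\overline{\mathrm T}]$ and $w\in\mathrm W$. Define

$$
\mathcal O:=\{\mathbf x:\ z=\pi(w),\ x=\hat x=0,\ \eta=\tau(w),\ \hat\sigma=-\mathbf bu^\star(w)\}
$$

and $|\mathbf x|_{\mathcal O^\star}:=\max\{|\mathbf x|_{\mathcal O},|\xi-\xi^\star|\}$. Given a compact set $\mathrm S_0$, let $\mathbf X_0$ consist of the states with $z\in\mathrm Z_0$, $x\in\mathrm X_0$ and $(\hat x,\hat\sigma)\in\mathrm S_0$. The components $\eta,\xi,\theta$ are unrestricted.

**Theorem 1** ([1, Theorem 1]). *Assume A1–A3. Let $\mathrm Z_0,\mathrm X_0$ be compact, let the regulator be as in Section III, and let $\mathrm S_0$ be any compact set.*

1. *There is $\ell_{\rm s}^\star>0$ such that, for $\ell\ge\ell^\star_{\rm s}$, each solution from $\mathbf X_0$ is complete, has $(w,z,x,\eta,\hat x,\hat\sigma)$ bounded, and has $p(t)\in\Omega_0$ for all $t\ge0$.*

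2. *Given $\epsilon,T>0$, there is $\ell^\star_{\rm p}(\epsilon,T)\ge\ell_{\rm s}^\star$ such that, for $\ell\ge\ell^\star_{\rm p}(\epsilon,T)$, each solution from $\mathbf X_0$ satisfies*
$$
\begin{gathered}
|\hat x-x|\le\epsilon\quad\text{and}\quad|q(p)+b(p)u-\kappa(x)|\le\epsilon\quad\text{for }t\ge T,\\
\limsup_{t+j\to\infty}|\mathbf x(t,j)|_{\mathcal O}\le\epsilon.
\end{gathered}\tag{13}
$$

3. *Suppose also that the identifier requirement and (12) hold. Then $(\xi,\theta)$ is bounded along every solution. Moreover, there are $\alpha>0$ and $\ell^\star_\varepsilon(\underline{\mathrm T})>\ell_{\rm s}^\star$ such that, for $\ell>\ell^\star_\varepsilon(\underline{\mathrm T})$, each solution from $\mathbf X_0$ satisfies*
$$
\limsup_{t+j\to\infty}|\mathbf x(t,j)|_{\mathcal O^\star}\le\alpha\limsup_{t+j\to\infty}|\varepsilon^\star(t,j)|. \tag{14}
$$
*The constant $\alpha$ does not depend on the solution, on $\ell$ or on $\mathrm S_0$. For given $\psi$ and given gains in Definition 1, it does not depend on the clock bounds either.*

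**Remark 1.** Two points in the third claim are stated more precisely than in [1].

- The text of [1] admits any bounded continuous extension of (12a), but its proof uses a Lipschitz bound as in (12b) when it introduces the constant $\nu_4$.
- Definition 1 attaches the steady state to the core trajectory. This is the order of quantifiers in the companion paper [7, Definition 1]. The wording in [1] could also be read as letting $\xi^\star$ depend on $\xi(0)$. We use the stability item only to obtain boundedness and the asymptotic gain (24), which the proof in [1] also uses. Our argument therefore covers any reading under which (24) holds.

## V. Examples

The following examples show that neither point of Remark 1 can be dropped. Take the scalar plant $\dot x=x+u$ without $z$, and set $\mathrm W=\{0\}$, $\mathbf b=1$ and $\kappa(x)=-x$. Let $\Xi=\Theta=\mathbb R$, $\hat\gamma\equiv0$ and $\vartheta\equiv0$, with no regularization. Then $u^\star$, $\tau$ and $\varepsilon^\star$ vanish, every $\theta$ is optimal, and $\mathcal S^\star=\{0\}$. Let $\mathrm X_0$ and $\mathrm S_0$ be compact neighborhoods of the origin.

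*A merely continuous $\psi$.* Let $\varphi\equiv0$ and $\psi=\min\{1,\sqrt{|u|}\}$. Every hypothesis except (12b) holds. For large $\ell$, the values

$$
\hat\sigma=\frac{1+\ell h_1}{(\ell^2h_2)^2},\qquad\hat x=\ell h_1\hat\sigma,\qquad x=(1+\ell h_1)\hat\sigma
$$

are admissible initial conditions. They give $u=-x$ and $\dot x=\dot{\hat x}=\dot{\hat\sigma}=0$. Since $x\neq0$, (14) fails.

*A reference that depends on $\xi(0)$.* Let $\psi\equiv0$, $\varphi=\min\{1,\max\{|\xi|,|u|\}\}$ and $\Xi^\star=[0,1]$. If $\xi^\star$ may be the undisturbed solution starting from $\xi(0)$, the three items of Definition 1 hold with $j^\star=1$, because $|\xi(j)-\xi^\star(j)|\le|d|_j$. Take a closed-loop solution with $\xi(0)=0$ and $u\ne0$ at the first jump. Then $\xi^\star\equiv0$, while $\xi$ is positive and nondecreasing from that jump on. Again (14) fails.

## VI. Proof of Theorem 1

We take $\ell\ge1$ throughout. The letter $c$ denotes positive constants that may change from line to line. They may depend on the plant and on the maps, sets and gains fixed in Section III. They do not otherwise depend on the clock bounds, and they never depend on $\ell$, on $\mathrm S_0$ or on the solution.

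### A. Stability Analysis

Since $\mathrm M>\max_{\Omega_0}|\mathbf b\bar u|$, there is a compact neighborhood $\Omega$ of $\Omega_0$ in $\mathcal P$ on which $|\mathbf b\bar u|\le\mathrm M$. Define

$$
\bar\sigma(p):=\kappa(x)-\mathbf b\bar u(p),\qquad\tilde u:=u-\bar u(p),
$$

and the observer error $e=\operatorname{col}(e_x,e_{r+1})$, with $e_x=\operatorname{col}(e_1,\dots,e_r)$, by

$$
e_i:=\ell^{r+1-i}(\hat x_i-x_i)\quad(i\le r),\qquad e_{r+1}:=\hat\sigma-\bar\sigma(p). \tag{15}
$$

The error $e$ does not jump, and $|\hat x-x|\le|e_x|/\ell$. By (8), $x$ solves (6) with

$$
\delta:=q(p)+b(p)u-\kappa(x)=b(p)\tilde u. \tag{16}
$$

We also have $\hat\sigma+\mathbf bu=\kappa(x)+e_{r+1}+\mathbf b\tilde u$. Hence

$$
(\hat\sigma+\mathbf bu)-(q(p)+b(p)u)=e_{r+1}-\Delta,\qquad\Delta:=(b(p)-\mathbf b)\tilde u.
$$

Differentiating (15) now gives

$$
\dot e=\ell\,\Phi(e,\Delta)+\operatorname{col}(0,g),\qquad g:=-\mathbf b\,\psi(\theta,\eta,u)-\tfrac d{dt}\bar\sigma(p), \tag{17}
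$$

where the linear map $\Phi$ has blocks

$$
\Phi_i=e_{i+1}-H_ie_1\ \ (i<r),\qquad\Phi_r=e_{r+1}-H_re_1-\Delta,\qquad\Phi_{r+1}=-H_{r+1}e_1. \tag{18}
$$

For $p\in\Omega$ the ideal control is unsaturated, so

$$
\mathbf b\tilde u=\operatorname{sat}\big(\kappa(\hat x)-\hat\sigma\big)-\operatorname{sat}\big(\kappa(x)-\bar\sigma(p)\big).
$$

This difference has norm at most $|e_{r+1}|+L|\hat x-x|$, for a constant $L$ independent of $\ell$. For $|\hat x-x|\le1$, this holds because $\operatorname{sat}$ is $1$-Lipschitz and $\kappa$ is Lipschitz on compact sets. For $|\hat x-x|>1$, it holds once $L\ge2\sup|\operatorname{sat}|$. Together with A3, this gives, for $p\in\Omega$ and every $e$,

$$
|\mathbf b\tilde u|\le|e_{r+1}|+L|e_x|/\ell,\qquad|\Delta|\le(1-\mu)|\mathbf b\tilde u|. \tag{19}
$$

The next two lemmas are proved in the Appendix. The first serves to prove the second, which is the only observer estimate we need.

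**Lemma 1.** *There are a positive definite quadratic form $V$ and a number $a>0$ such that, for all $e$ and $\Delta$,*

$$
\nabla V(e)\cdot\Phi(e,\Delta)\le|\Delta|^2-(1-\mu)|e_{r+1}|^2-a|e|^2. \tag{20}
$$

**Lemma 2.** *There are $\ell_0\ge1$ and $c,\nu>0$ with the following property. If $\ell\ge\ell_0$ and a closed-loop solution has $p\in\Omega$ on $[t',t]$, then, for every continuous, piecewise $\mathcal C^1$ function $\omega:[t',t]\to\mathbb R^{n_y}$,*

$$
|e(t)|\le c\,\mathrm e^{-\nu\ell(t-t')}|e(t')|+c\sup_{[t',t]}\Big(|\omega|+\frac{|g-\dot\omega|}{\ell}\Big). \tag{21}
$$

Consider a solution from $\mathbf X_0$ with $\ell\ge\ell_0$. The signals $u$ and $\psi$ are bounded independently of $\ell$. As long as $p$ has remained in $\Omega$, we therefore have $|\dot p|\le c_0$ and $|g|\le c$, with $c_0>0$ independent of $\ell$. Also $|e(0)|\le c_S\ell^r$, where $c_S$ depends on $\mathrm S_0$ but not on $\ell$. Lemma 2 with $\omega=0$, together with (16) and (19), gives over the same time span

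$$
|e(t)|+|\delta(t)|\le c\,c_S\,\ell^r\mathrm e^{-\nu\ell t}+c/\ell. \tag{22}
$$

For each $T>0$, the right-hand side tends to zero as $\ell\to\infty$, uniformly in $t\ge T$. Put $T_0:=(\varrho_1-\varrho_0)/c_0$. Choose $\ell_{\rm s}^\star\ge\ell_0$ so that the right-hand side is at most $\bar\delta$ whenever $\ell\ge\ell^\star_{\rm s}$ and $t\ge T_0$.

Let $\ell\ge\ell_{\rm s}^\star$, and suppose that $p\in\Omega$ on $[0,t]$. The speed bound gives $|p|_{\mathcal B}\le\varrho_1$ up to time $\min\{t,T_0\}$. If $t>T_0$, then $|\delta|\le\bar\delta$ on $[T_0,t]$. By the definition of $\Omega_0$, it follows that $p\in\Omega_0$ on $[0,t]$. Since $p$ is continuous and $\Omega$ is a closed neighborhood of $\Omega_0$, $p$ never leaves $\Omega_0$.

Thus (22) holds at all times, and it bounds $(\hat x,\hat\sigma)$. The state $\eta$ is bounded because $F$ is Hurwitz and $u$ is bounded. No finite escape occurs, so the solution is complete. This proves the first claim.

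### B. Practical Regulation

The two pointwise bounds in (13) follow, for large $\ell$, from (16), (22) and $|\hat x-x|\le|e|$.

For the remaining bound, let $\ell\ge\ell_{\rm s}^\star$. By (22), $\|e\|\le c/\ell\le c$. We claim that

$$
\|p-p^\star\|+\|u-u^\star(w)\|+\|\eta-\tau(w)\|+\|\hat x\|+\|\hat\sigma+\mathbf bu^\star(w)\|\le c\|e\|. \tag{23}
$$

By (16) and (19), $\|\tilde u\|+\|\delta\|\le c\|e\|$. Applying (7) and (3) from arbitrarily late initial times gives

$$
\|x\|\le\rho_x(\|\delta\|),\qquad\limsup_{t\to\infty}|(w,z)|_{\mathcal A}\le\rho_0(\|x\|).
$$

The arguments of these gains lie in a fixed bounded interval, on which the gains are linearly bounded. Since $\pi$ is Lipschitz on $\mathrm W$, we also have $|z-\pi(w)|\le c|(w,z)|_{\mathcal A}$. This bounds $\|p-p^\star\|$, and hence $\|\hat x\|$, by $c\|e\|$.

Next, $\bar u$ and $\bar\sigma$ are Lipschitz on $\Omega$, which contains $p$ and $p^\star$. The identities

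$$
u-u^\star(w)=\tilde u+\bar u(p)-\bar u(p^\star),\qquad\hat\sigma+\mathbf bu^\star(w)=e_{r+1}+\bar\sigma(p)-\bar\sigma(p^\star)
$$

then bound two more terms of (23). Finally, by (10), $\eta-\tau(w)$ is the state of the stable linear system $(F,G)$ driven by $u-u^\star(w)$. This proves (23).

It follows that $\limsup|\mathbf x|_{\mathcal O}\le c\|e\|\le c/\ell$, which completes the second claim.

### C. Asymptotic Behavior

*The identifier.* In closed loop, $(\xi,\theta)$ solves (11) with $d=(\eta-\tau(w),\,u-u^\star(w))$. This signal is bounded along every solution, since $u$ and $\eta$ are. The sequence $\xi^\star$ is bounded, since it lies in $\Xi^\star$ from $j^\star$ on. The stability item then bounds $\xi$, and the regularity item bounds $\theta$.

Now take a solution from $\mathbf X_0$ with $\ell\ge\ell^\star_{\rm s}$, and restart the core process just after the jump $j_0$. The tails of $\xi$ and $\xi^\star$ solve (11) along the restarted trajectory, with disturbances $d$ and $0$ respectively. Comparing both with the steady state of that trajectory gives $\|\xi-\xi^\star\|\le\rho_\xi(\sup_{t\ge t_{j_0}}|d(t)|)$. Letting $j_0\to\infty$ and using (23), we obtain

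$$
\|\xi-\xi^\star\|\le\rho_\xi(\|d\|)\le c\|e\|. \tag{24}
$$

The regularity item then gives $\|\theta-\theta^\star\|\le c\|e\|$. By (23) and (24), it remains to prove $\|e\|\le c\|\varepsilon^\star\|$. We may assume that $\|\varepsilon^\star\|$ is finite.

*The forcing term.* Put $\psi^\star:=\psi(\theta^\star,\tau(w),u^\star(w))$. For $j>j^\star$ its argument lies in $\mathcal S^\star$, so (10) and (12a) give $\dot\varepsilon^\star=\frac d{dt}u^\star(w)-\psi^\star$. As $\bar\sigma(p^\star)=-\mathbf bu^\star(w)$, the definition of $g$ yields

$$
g-\mathbf b\dot\varepsilon^\star=-\mathbf b\big(\psi(\theta,\eta,u)-\psi^\star\big)-\tfrac d{dt}\big(\bar\sigma(p)-\bar\sigma(p^\star)\big). \tag{25}
$$

The first term on the right is asymptotically bounded by $c\|e\|$, in view of (12b), (23) and the bound on $\theta-\theta^\star$.

For the second term, write $\bar\sigma(p)=\Sigma(v)$ and $\bar\sigma(p^\star)=\Sigma(v^\star)$, where

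$$
\Sigma(p,k):=k-\mathbf b\,b(p)^{-1}(k-q(p)),\qquad v:=(p,\kappa(x)),\qquad v^\star:=(p^\star,0).
$$

By A2 and (6),

$$
\dot v-\dot v^\star=\big(0,\ f(p)-f(p^\star),\ \dot x,\ \kappa'(x)\dot x\big),\qquad|\dot x|\le c(|x|+|\delta|).
$$

Hence $\|v-v^\star\|+\|\dot v-\dot v^\star\|\le c\|e\|$. Both $v$ and $v^\star$ stay in a fixed compact set, on which $\Sigma'$ is bounded and Lipschitz by A1. Also $|\dot v^\star|\le c$. Therefore

$$
\tfrac d{dt}\big(\Sigma(v)-\Sigma(v^\star)\big)=\Sigma'(v)(\dot v-\dot v^\star)+\big(\Sigma'(v)-\Sigma'(v^\star)\big)\dot v^\star
$$

is asymptotically bounded by $c\|e\|$ as well. We conclude from (25) that

$$
\|g-\mathbf b\dot\varepsilon^\star\|\le c\|e\|. \tag{26}
$$

*Subtracting the chord.* For $j\ge1$, let $m_j$ be the affine function of $t$ that agrees with $\varepsilon^\star(\cdot,j)$ at $t_j$ and $t_{j+1}$. Define

$$
\omega(t):=\mathbf b\big(\varepsilon^\star(t,j)-m_j(t)\big),\qquad t\in[t_j,t_{j+1}].
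$$

This function is $\mathcal C^1$ on each flow interval and vanishes at both ends of it. It is therefore continuous on $[t_1,\infty)$ and admissible in Lemma 2. If $|\varepsilon^\star(\cdot,j)|\le R$ on $[t_j,t_{j+1}]$, then $|m_j|\le R$ and $|\dot m_j|\le2R/\underline{\mathrm T}$ there. Hence

$$
\|\omega\|\le2|\mathbf b|\,\|\varepsilon^\star\|,\qquad\|\dot\omega-\mathbf b\dot\varepsilon^\star\|\le2|\mathbf b|\,\|\varepsilon^\star\|/\underline{\mathrm T}. \tag{27}
$$

Apply (21) with this $\omega$, and let first $t\to\infty$ and then $t'\to\infty$. By (26) and (27),

$$
\|e\|\le c_1\Big(\|\varepsilon^\star\|+\frac{\|\varepsilon^\star\|}{\ell\,\underline{\mathrm T}}+\frac{\|e\|}{\ell}\Big),
$$

where $c_1$ is a constant of the same kind as $c$. Set

$$
\ell^\star_\varepsilon(\underline{\mathrm T}):=1+\max\{\ell^\star_{\rm s},\ 2c_1,\ 1/\underline{\mathrm T}\}.
$$

Since $\|e\|$ is finite, every $\ell>\ell_\varepsilon^\star(\underline{\mathrm T})$ gives $\|e\|\le4c_1\|\varepsilon^\star\|$. With (23) and (24), this proves (14), with $\alpha$ as stated. $\square$

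## VII. Conclusion

The three claims of [1, Theorem 1] follow from the estimate (21). The choice $\omega=0$ gives boundedness and an asymptotic error of order $1/\ell$. Under the identifier requirement and (12), building $\omega$ from the prediction error minus its chord gives approximate regulation. In that step the clock enters only through the condition $\ell\,\underline{\mathrm T}\ge1$.

## Appendix

### A. Proof of Lemma 1

The matrices $H_i$ are diagonal, so it suffices to treat one scalar channel and add the resulting inequalities. Write the polynomial of that channel as $\prod_{i=1}^{r+1}(\lambda+\lambda_i)$, with $\lambda_i>0$. Follow any solution of $\dot e=\Phi(e,\Delta)$ with $\Delta$ constant, and put $D:=d/dt$.

The first $r$ equations give $(D^r+h_1D^{r-1}+\dots+h_r)e_1=e_{r+1}-\Delta$. The last gives $e_1=-De_{r+1}/h_{r+1}$. Since $h_{r+1}=\prod_i\lambda_i$, eliminating $e_1$ yields

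$$
\prod_{i=1}^{r+1}(1+D/\lambda_i)\,e_{r+1}=\Delta.
$$

Set $\chi_0:=e_{r+1}$ and $\chi_i:=(1+D/\lambda_i)\chi_{i-1}$, so that $\chi_{r+1}=\Delta$. By (18) and induction, for $1\le i\le r$ the variable $\chi_i$ is a nonzero multiple of $e_i$ plus a linear combination of $e_{r+1},e_1,\dots,e_{i-1}$. Thus $(\chi_0,\dots,\chi_r)$ are linear coordinates for $e$, and

$$
V:=\sum_{i=1}^{r+1}\chi_{i-1}^2/\lambda_i
$$

is a positive definite quadratic form in $e$. Since $\dot\chi_{i-1}=\lambda_i(\chi_i-\chi_{i-1})$,

$$
\dot V=\sum_{i=1}^{r+1}\big[\chi_i^2-\chi_{i-1}^2-(\chi_i-\chi_{i-1})^2\big]
\le\Delta^2-(1-\mu)e_{r+1}^2-\Big[\mu\chi_0^2+\sum_{i=1}^{r}(\chi_i-\chi_{i-1})^2\Big].
$$

The last bracket is positive definite in $e$, which gives (20). $\square$

### B. Proof of Lemma 2

Let $N$ be the supremum in (21), and put $\zeta:=e-\operatorname{col}(0,\omega)$. This function is continuous and piecewise $\mathcal C^1$. By (17) and (18),

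$$
\dot\zeta=\ell\,\Phi(\zeta,\Delta-\omega)+\operatorname{col}(0,g-\dot\omega).
$$

By (19), $|\Delta-\omega|\le(1-\mu)|\zeta_{r+1}|+n$, where $n:=2N+L|\zeta|/\ell$. Convexity of the square gives

$$
|\Delta-\omega|^2\le(1-\mu)|\zeta_{r+1}|^2+n^2/\mu.
$$

Lemma 1 therefore yields

$$
\ell^{-1}\tfrac d{dt}V(\zeta)\le-a|\zeta|^2+\frac{2L^2}{\mu\ell^2}|\zeta|^2+\frac8\mu N^2+c|\zeta|N.
$$

Take $\ell_0:=\max\{1,L\sqrt{8/(a\mu)}\}$. For $\ell\ge\ell_0$, the second term on the right is at most $a|\zeta|^2/4$. By Young's inequality, the last term is at most $a|\zeta|^2/4+cN^2$. Hence

$$
\tfrac d{dt}V(\zeta)\le-2\nu\ell\,V(\zeta)+c\,\ell N^2
$$

for some $\nu>0$ independent of $\ell$. Integrating over $[t',t]$, taking square roots and using $|e-\zeta|\le N$ gives (21). $\square$
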